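# Subpacketization and Upload Limits of Download-Optimal Linear Multi-User PIR with Uncoded Caches and Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multi-user private information retrieval (MuPIR), $K$ cooperating users, each caching $M$ of $N$ files, retrieve one file each from $B$ non-colluding servers without revealing their demands. Vaidya and Rajan gave a scheme based on placement delivery arrays (PDAs) with upload cost $BK(N-1)\log_2B$, and left the optimal subpacketization level and upload cost open. We address both questions for linear delivery and uncoded placement, with $K$, $B$ and the integer $t=KM/N\in[1,K-1]$ fixed and $N\to\infty$. Our converses cover all such schemes whose subpacketization level $F$ is $o(N)$ and whose rate exceeds the asymptotic optimum by at most $o(1/F)$. In this class, the minimum subpacketization level is exactly $\binom Kt(B-1)/\gcd\big(B-1,\binom K{t+1}\big)$. For two servers and $t\ge2$, the minimum upload cost is $(2K+o(1))N$ bits. For every $B$, its leading coefficient is $BK\log_2B$ up to a factor $1-O_B\big(\frac{\log(t+1)}{t+1}\big)$. A new PDA-based scheme attains the minimum subpacketization level with upload cost $BK(N-1)\log_2B$. Without caches, $BN\log_2B$ bits suffice over a large enough field for any fixed $K$. The factor $K$ in the upload is therefore a cost of coded multicasting.

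## I. Introduction

Private information retrieval (PIR) [2] lets a user download a file from replicated servers while hiding its index from each of them. Coded caching [4] lets one transmission serve several users who hold different parts of the library. Zhang *et al.* [5] combined the two problems. Vaidya and Rajan [1] then showed that a small increase in download permits a large reduction in both the file splitting and the query size. They closed their paper by noting that the optimal values of these parameters were unknown.

This paper proves lower bounds that match, exactly or asymptotically, what can be achieved when the library is large. The main difficulty is that the users generate their queries jointly, so single-user bounds cannot simply be added.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Servers are indexed by $0,\dots,B-1$. The coding gain is $g=t+1$, and $\mathcal S$ always denotes a set of $g$ users.

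### A. Coded Caching

For $t=KM/N\in\{0,\dots,K-1\}$, the Maddah-Ali–Niesen (MAN) scheme [4] splits each file into $\binom Kt$ subfiles and sends $\binom Kg$ coded messages. Its rate is
$$R_{cc}=\frac{K-t}{t+1}.$$
For $N\ge K$ this is optimal under uncoded placement [9], [10]. The proofs order the users and count the demanded packets that are missing from all caches seen so far. Section V builds on that argument.

### B. Placement Delivery Arrays

**Definition 1** ([6]). A $(K,F_0,Z,S)$ PDA is an $F_0\times K$ array $[p_{i,k}]$ with entries in $[S]\cup\{*\}$ such that:

- C1. Every column contains $Z$ stars.
- C2. Every integer in $[S]$ occurs.
- C3. If distinct cells $(i,k)$ and $(i',k')$ hold the same integer, then $p_{i,k'}=p_{i',k}=*$.

A PDA describes a caching scheme with $M/N=Z/F_0$ and rate $S/F_0$. The MAN PDA has $F_0=\binom Kt$ and $S=\binom Kg$. Stacking PDAs that use disjoint sets of integers gives another PDA.

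### C. Private Information Retrieval

The least download for one user is $1+B^{-1}+\dots+B^{-(N-1)}$ files [3]. Tian, Sun and Chen [7] attained it with $B-1$ packets per file and upload cost $B(N-1)\log B$. They proved both values optimal in classes that include all capacity-achieving linear codes. Sun and Jafar [8] obtained the same upload bound for arbitrary capacity-achieving codes under a maximum-download metric. Like [7], we extract structure from the equality conditions of a rate converse.

### D. Cache-Aided Private Information Retrieval

The product design of [5] has rate $R_{cc}(1+B^{-1}+\dots+B^{-(N-1)})$ and subpacketization level $B^N\binom Kt$. The latter was reduced by a factor $B$ in [11], and better rates for two files appear in [12]. With the MAN PDA, the scheme of [1] has rate $R_{cc}(1+B^{-1}+\dots+B^{-g(N-1)})$, subpacketization level $(B-1)\binom Kt$ and upload cost $BK(N-1)\log B$. As $N$ grows, the rates of [5] and [1] both increase to
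$$R^\infty=\frac{B}{B-1}R_{cc}.$$
We know of no earlier lower bound on the upload cost of MuPIR that grows like $KN$.

### E. Our Contributions

The converses below concern linear schemes with uncoded placement, fixed $K$, $B$ and $1\le t\le K-1$, subpacketization level $F=o(N)$, and rate at most $R^\infty+o(1/F)$.

- Theorem 1 replaces the factor $B-1$ in the subpacketization level of [1] by $(B-1)/\gcd(B-1,S)$, for every PDA, over a suitable field. The upload cost and the limiting rate are unchanged.
- Theorem 2 shows that, with the MAN PDA, the resulting subpacketization level is the minimum.
- Theorem 3, the main result, bounds the upload cost from below. To first order in $N$, the upload cost of [1] is optimal when $B=2$ and $t\ge2$, and when $t=K-1$. For each $B$, it is optimal up to a factor that tends to one as $t$ grows.
- Proposition 1 shows that the factor $K$ can be avoided when there are no caches.

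## II. System Model

Each of $B\ge2$ servers stores $N$ independent uniform files $W_1,\dots,W_N\in\mathbb F^F$, where $\mathbb F$ is a finite field. The $F$ coordinates of a file are its packets. Longer files are handled by applying the same operations to every symbol of a packet. The library is a vector $W\in\mathbb F^{NF}$.

*Placement Phase:* Each user stores a fixed set of at most $MF$ packets, known to the servers. No symmetry among users or files is assumed. The *type* of a packet is the set of users who store it.

*Private Delivery Phase:* Given a demand vector $\mathbf d\in[N]^K$, the users draw queries $(Q_0,\dots,Q_{B-1})$ from an arbitrary joint distribution, independently of $W$. Server $b$ broadcasts $C_bW$. The matrix $C_b$ and its number of rows $\ell_b$ are functions of $Q_b$.

Privacy means that the distribution of each $Q_b$ does not depend on $\mathbf d$. Correctness means that user $k$ recovers $W_{d_k}$ from its cache, the demands, and all queries and answers. Let $C$ be the matrix obtained by stacking the $C_b$. Comparing the libraries $0$ and $z$ gives the following consequence of correctness.

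> **(D)** If $Cz=0$ and $z$ vanishes on the cache of user $k$, then $z$ vanishes on file $d_k$.

From now on, *scheme* means a scheme of this form. As in [1], it has three performance measures.

*Rate:* $R=\frac1F\sum_b\mathbb E\,\ell_b$.

*Subpacketization level:* $F$.

*Upload cost:* $U=\sum_bH(Q_b)$.

## III. Main Results

**Theorem 1.** *Let $|\mathbb F|\equiv1\pmod B$. Every $(K,F_0,Z,S)$ PDA gives, for every $N$, a scheme with $M/N=Z/F_0$ and*
$$R=\frac{B}{B-1}\cdot\frac S{F_0},\qquad F=\frac{(B-1)F_0}{\gcd(B-1,S)},\qquad U=BK(N-1)\log B.$$

*Proof.* See Section IV. ∎

For the converses, fix $K,B\ge2$ and an integer $1\le t\le K-1$, and let $M=tN/K$.

**Definition 2.** A sequence of schemes with $N\to\infty$ is *efficient* if $F=o(N)$ and $R\le R^\infty+o(1/F)$. The field, the placement and $F$ may all depend on $N$.

Every sequence with bounded $F$ and $R\to R^\infty$ is efficient. So is every sequence with $F=o(N)$ whose rate is no larger than that of the MAN-PDA scheme of [1].

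**Theorem 2.** *Every scheme has $R\ge R^\infty-O_{K,B}(1/N)$. In an efficient sequence, for all large $N$, the level $F$ is a multiple of*
$$F^*=\binom Kt\frac{B-1}{\gcd\big(B-1,\binom Kg\big)}.$$

*Proof.* See Section V. ∎

**Theorem 3.** *For an efficient sequence, let $u=\liminf_{N\to\infty}U/(BN)$.*

- *(a) If $B=2$ and $t\ge2$, then $u\ge K$.*
- *(b) There is a constant $c_B$, depending only on $B$, such that*
$$u\ge\Big(1-c_B\frac{\log g}{g}\Big)K\log B.$$
- *(c) In all cases, $u\ge(K-1)/(B-1)$.*
- *(d) If $t=K-1$, then $u\ge K\log B$.*

*Proof.* See Section VI. ∎

The two-server result also holds between the integer values of $t$. There we define $R_{cc}$, and hence $R^\infty$ and efficiency, by linear interpolation.

**Corollary 1.** *Let $B=2$, and fix $K$ and a rational cache ratio $M/N=\mu\in[2/K,1)$. The minimum of $\liminf U/N$ over efficient sequences is $2K$.*

*Proof.* See Section VI-F. ∎

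### A. Scheme Based on the MAN PDA

With the MAN PDA, Theorem 1 gives an efficient sequence with $F=F^*$ and $u=K\log B$. The comparison is as follows.

| | Limiting rate | Subpacketization | $u$ |
|---|---|---|---|
| Scheme of [1] | $R^\infty$ | $(B-1)\binom Kt$ | $K\log B$ |
| Theorem 1 | $R^\infty$ | $F^*$ | $K\log B$ |
| Lower bound for efficient sequences | $R^\infty$ | $F^*$ | $(1-c_B\frac{\log g}g)K\log B$ |

For example, with $K=4$, $t=1$ and $B=7$, the subpacketization level falls from $24$ to the optimal value $4$. At finite $N$, the rate of [1] is smaller than ours by an amount exponentially small in $N$. That scheme also works over every field.

### B. Cases with a Smaller Upload Cost

The factor $K$ does not follow merely from the presence of $K$ demands. At $M=0$ the problem is multi-message PIR [14], with repeated demands allowed. The rate bound of Theorem 2 holds there with the same proof.

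**Proposition 1.** *Let $M=0$, $|\mathbb F|\ge N$ and $|\mathbb F|\equiv1\pmod B$. There is a scheme with $R=R^\infty=BK/(B-1)$, $F=B-1$ and $U=BN\log B$.*

*Proof.* See Section IV-C. ∎

**Remark.** The bound $u\ge K\log B$ cannot hold for all parameters. Take $t=1$, $K\ge3$ and $B=\binom K2+1$, with MAN placement over $\mathbb F_2$. Server $0$ receives a uniform vector $v\in\mathbb F_2^{NK}$. Each other server is assigned one MAN message and receives $v$ plus the coefficient vector of that message. Every server returns the inner product of its query with $W$. This scheme is private and correct, and it has $R=R^\infty$ and $u=K$.

## IV. The Achievable Scheme

We keep the queries of [7], [1] and change the answers. The scheme of [1] cuts every multicast message into $B-1$ pieces. We instead place $B-1$ different messages at the nonzero frequencies of a Fourier transform across the servers. All interference then lies at frequency zero. This is in the spirit of cross subspace alignment [13].

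Let $\omega\in\mathbb F$ be a primitive $B$-th root of unity. The $i$-th packet of file $n$ is denoted by $W_n^i$.

### A. Example

Take $B=3$, $\mathbb F=\mathbb F_4$, and the PDA used as an example in [1]:
$$\begin{bmatrix}*&*&1&*&2&3\\ *&1&*&2&*&4\\ 1&*&*&3&4&*\\ 2&3&4&*&*&*\end{bmatrix}.$$
User $k$ sends $q_b^k=v^k+b\,\mathbf e_{d_k}\in\mathbb Z_3^N$ to server $b$, where $v^k$ is random and $\mathbf e_{d_k}$ is a unit vector. The first answer symbol combines the integers $1$ and $2$:
$$A_{b,1}=\sum_n\big(\omega^{q^1_{b,n}}W_n^3+\omega^{q^2_{b,n}}W_n^2+\omega^{q^3_{b,n}}W_n^1\big)+\sum_n\big(\omega^{2q^1_{b,n}}W_n^4+\omega^{2q^4_{b,n}}W_n^2+\omega^{2q^5_{b,n}}W_n^1\big).$$
This equals $I+\omega^bX_1+\omega^{2b}X_2$, where $I,X_1,X_2$ do not depend on $b$. The three answers therefore determine $X_1$ and $X_2$.

Here $X_1$ is a combination of $W^3_{d_1},W^2_{d_2},W^1_{d_3}$ with known nonzero coefficients, so it serves users $1,2,3$. Likewise $X_2$ serves users $1,4,5$. A second answer symbol handles the integers $3$ and $4$. The rate is $3/2$, and each file has four packets instead of eight.

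### B. General Description

Stack $(B-1)/\gcd(B-1,S)$ copies of the PDA. The new array has $F$ rows and $(B-1)h$ integers, for some integer $h$. Relabel the integers as pairs $(j,l)\in[h]\times[B-1]$.

*Placement Phase:* User $k$ stores $W_n^i$ for all $n$ whenever $p_{i,k}=*$.

*Private Delivery Phase:* Draw $v^1,\dots,v^K$ independently and uniformly from the vectors in $\mathbb Z_B^N$ with coordinate sum zero. Server $b$ receives $q_b^k=v^k+b\,\mathbf e_{d_k}$ for all $k$. It returns
$$A_{b,j}=\sum_{l=1}^{B-1}\ \sum_{(i,k):\,p_{i,k}=(j,l)}\ \sum_{n=1}^N\omega^{l\,q^k_{b,n}}W_n^i,\qquad j\in[h].$$

*Decoding:* Only the terms with $n=d_k$ depend on $b$. Since $B$ is invertible in $\mathbb F$, for $l\in[B-1]$ we have
$$\frac1B\sum_b\omega^{-lb}A_{b,j}=\sum_{(i,k):\,p_{i,k}=(j,l)}\omega^{l\,v^k_{d_k}}W^i_{d_k}.$$
By C3, each user in this sum has cached all the terms except its own. Thus every user obtains all its missing packets.

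*Rate:* The rate is $Bh/F=\frac B{B-1}\cdot\frac S{F_0}$.

*Proof of Privacy:* For every $\mathbf d$, the vectors $q_b^1,\dots,q_b^K$ are independent and uniform among the vectors with coordinate sum $b$.

*Subpacketization level and Upload cost:* The level is the number $F$ of rows of the stacked array. Each query has entropy $K(N-1)\log B$. This proves Theorem 1. ∎

### C. Users without Caches

Choose Vandermonde vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb F^K$, so that any $K$ or fewer are independent. Let $\mathcal D$ be the set of demanded files, and let $v$ be uniform in $\mathbb Z_B^N$. Server $b$ receives the uniform vector $q_b=v+b\mathbf 1_{\mathcal D}$ and returns the $K$ symbols
$$\sum_n\mathbf a_n\sum_{l=1}^{B-1}\omega^{l\,q_{b,n}}W_n^l.$$
Fourier inversion gives $\sum_{n\in\mathcal D}\mathbf a_n\omega^{lv_n}W_n^l$ for each $l$. These sums determine all demanded files, which proves Proposition 1. ∎

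## V. Structure of Efficient Schemes

### A. A Random Experiment

Fix $0<\delta<1/2$ and an integer $m\in[\delta N,(1-\delta)N]$. Choose a uniform set $G$ of $m$ files. Choose $d_1,\dots,d_K,n$ independently and uniformly outside $G$, and run the scheme on $\mathbf d$.

By privacy, each single query $Q_b$ is independent of $(G,\mathbf d,n)$. Given $G$, the file $n$ is independent of the demands and all the queries together. All $O(\cdot)$ and $o(\cdot)$ terms in $N$ below are uniform in $m$.

Let $V_{x,\mathcal T}\subseteq\mathbb F^{NF}$ be the coordinate subspace of the packets of file $x$ that have type $\mathcal T$. Put $V_{G,\mathcal T}=\bigoplus_{x\in G}V_{x,\mathcal T}$ and
$$\gamma_{b,x}=\sum_{\mathcal T\subseteq[K]}\dim\frac{C_bV_{x,\mathcal T}+C_bV_{G,\mathcal T}}{C_bV_{G,\mathcal T}}.$$
For $x\in\{d_1,\dots,d_K,n\}$,
$$\mathbb E\,\gamma_{b,x}\le\frac{2^K\,\mathbb E\,\ell_b}{m+1}.\tag{1}$$
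Indeed, given $Q_b$ and $G\cup\{x\}$, the file $x$ is uniform in that set. For any family of subspaces of $\mathbb F^{\ell_b}$, the dimensions of the members, each taken modulo all the others, sum to at most $\ell_b$.

### B. A Dimension Bound

For an ordering $\pi$ of the users, let $D_l$ be spanned by the packets of file $d_{\pi(l)}$ that none of $\pi(1),\dots,\pi(l)$ stores. Put $\Lambda_\pi=\sum_l\dim D_l$.

Fix a server $a$. Suppose that $x\notin G$, $w\in V_{x,\mathcal T}$ and $C_aw\in C_aV_{G,\mathcal T}$. We can then choose $\tilde w$, linearly in $w$, with
$$\tilde w-w\in V_{G,\mathcal T},\qquad C_a\tilde w=0.$$
Extend this map linearly over files and types. Let $D_l'\subseteq D_l$ be the subspace on which it is defined. Its codimension is at most $\gamma_{a,d_{\pi(l)}}$.

Finally, let $\mathcal N_j$ consist of the vectors in $\ker C_a$ that vanish on the caches and on the demanded files of $\pi(1),\dots,\pi(j)$.

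**Lemma 1.** *Suppose the demands are distinct. If $w\in\bigoplus_{l\le j}D_l'$, $z\in\mathcal N_j$ and $C(\tilde w+z)=0$, then $w=0$. Consequently,*
$$\sum_{l\le j}\dim D_l'+\dim C\mathcal N_j\le\sum_{b\ne a}\ell_b.\tag{2}$$

*Proof.* Write $w=\sum_lw_l$ and suppose that $w_1=\dots=w_{l-1}=0$. The map $w\mapsto\tilde w$ preserves types, so $\tilde w+z$ vanishes on the cache of $\pi(l)$. Its component on file $d_{\pi(l)}$ is $w_l$, which is zero by (D). Induction gives $w=0$. Inequality (2) follows because block $a$ of every vector $C(\tilde w+z)$ is zero. ∎

### C. Proof of Theorem 2

Consider the integers $\Delta_{a,\pi}=\sum_{b\ne a}\ell_b-\Lambda_\pi$. For distinct demands, (2) gives $\Delta_{a,\pi}\ge-\sum_k\gamma_{a,d_k}$. Repeated demands have probability $O(1/N)$, and $\Delta_{a,\pi}\ge-KF$ always. By (1), the negative part satisfies
$$\mathbb E\,\Delta_{a,\pi}^-=O\big((R+1)F/N\big).\tag{3}$$

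Let $\varrho(j)=(K-j)/(j+1)$. In a random ordering, a user outside $\mathcal T$ precedes all of $\mathcal T$ with probability $1/(|\mathcal T|+1)$. Each $d_k$ is uniform on $[N]$. Hence the average of $\mathbb E\Lambda_\pi$ over $\pi$ is $\frac1N\sum\varrho(|\mathcal T|)$, where the sum runs over all packets and $\mathcal T$ is the type of the packet.

The cache constraint gives $\sum|\mathcal T|\le tNF$, and
$$\varrho(j)=R_{cc}-\frac{(K+1)(j-t)}{g^2}+\frac{(K+1)(j-t)^2}{(j+1)g^2}.$$
If $\zeta N$ packets have a type of size different from $t$, it follows that
$$\operatorname*{avg}_{a,\pi}\mathbb E\,\Delta_{a,\pi}+\frac{\zeta}{g^2}\le\frac{B-1}{B}\,F\,(R-R^\infty).\tag{4}$$
With $m=\lfloor N/2\rfloor$, (3) and (4) give $R\ge R^\infty-O(1/N)$.

From now on the sequence is efficient. Then (3) and (4) give $\zeta=o(1)$ and $\mathbb E|\Delta_{a,\pi}|=o(1)$. So, with probability $1-o(1)$, all packets of the demanded files have types of size $t$ and every integer $\Delta_{a,\pi}$ is zero. In that case all $\ell_b$ are equal and all $\Lambda_\pi$ are equal.

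Fix an order of the users outside $\mathcal S$, and place $\mathcal S$ last. If $k$ comes first within $\mathcal S$, these last $g$ positions contribute $\dim V_{d_k,\mathcal S\setminus k}$ to $\Lambda_\pi$. Therefore, with probability $1-o(1)$,
$$\dim V_{d_k,\mathcal S\setminus k}=\dim V_{d_j,\mathcal S\setminus j}\qquad\text{for all distinct }j,k\in\mathcal S.$$

The pair $(d_j,d_k)$ is within $o(1)$ in total variation of an independent uniform pair. Two independent variables that agree with probability $1-o(1)$ take one common value with probability $1-o(1)$. Moreover, any two $t$-sets are connected by exchanges of one element. Hence there is an integer $f$ such that all but $o(N)$ files consist of exactly $f$ packets of each type of size $t$. Call these files *regular*.

For regular demanded files, $\Lambda_\pi=f\sum_l\binom{K-l}t=f\binom Kg$. Thus, for large $N$,
$$F=f\binom Kt,\qquad h:=\frac f{B-1}\binom Kg\ \text{ is an integer},\tag{5}$$
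since $h$ is the common answer length. This forces $F^*\mid F$. ∎

Let $\mathcal E$ be the event that the demanded files are distinct and regular, all $\ell_b$ equal $h$, and all $\gamma_{b,d_k}$ vanish. This event does not involve $n$. Let $\mathcal E'\subseteq\mathcal E$ also require that $n$ is not demanded and that all $\gamma_{b,n}$ vanish. By (1) and the preceding proof, $\Pr(\mathcal E')=1-o(1)$.

### D. The State of a File

From here on, $\mathcal T$ denotes a set of $t$ users. Define
$$\Omega_b=\big(G,\ (\ker C_b\cap V_{G,\mathcal T})_{\mathcal T}\big).$$
The matrix $C_b$ induces an injection $\iota_{b,\mathcal T}$ from the quotient $V_{G,\mathcal T}/(\ker C_b\cap V_{G,\mathcal T})$ into $\mathbb F^{\ell_b}$.

Suppose $C_bV_{x,\mathcal T}\subseteq C_bV_{G,\mathcal T}$ for all $\mathcal T$. Then there are unique linear maps $\sigma_{b,x,\mathcal T}$ from $V_{x,\mathcal T}$ to that quotient with
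$$\iota_{b,\mathcal T}\,\sigma_{b,x,\mathcal T}=C_b\quad\text{on }V_{x,\mathcal T}.$$
The *state* of file $x$ at server $b$ is $\sigma_{b,x}=(\sigma_{b,x,\mathcal T})_{\mathcal T}$. If one of the inclusions fails, the state is a dummy symbol $\bot$.

**Lemma 2.** *On $\mathcal E$ the following hold.*

1. *$\Omega_b$ does not depend on $b$. If $k\in\mathcal T$, neither does $\sigma_{b,d_k,\mathcal T}$. On $\mathcal E'$, neither does $\sigma_{b,n}$.*
2. *For servers $a\ne b$, the subspace*
$$L^{ab}_{\mathcal S}=\iota_{b,\mathcal S\setminus k}\operatorname{Im}\big(\sigma_{b,d_k,\mathcal S\setminus k}-\sigma_{a,d_k,\mathcal S\setminus k}\big)$$
*is the same for every $k\in\mathcal S$. It has dimension at most $f$.*
3. *For fixed $a\ne b$, the spaces $L^{ab}_{\mathcal S}$ span $\mathbb F^h$. If $B=2$, they are nonzero and their sum is direct.*

*Proof.* On $\mathcal E$, inequality (2) reads $\dim C\mathcal N_j\le\sum_{l>j}\dim D_l$.

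Place $\mathcal T$ last and take $j=K-t$. The right side is zero. Hence a vector of type $\mathcal T$ in $\ker C_a$ that vanishes on the files $d_k$, $k\notin\mathcal T$, lies in $\ker C$. Applied to vectors in $V_{G,\mathcal T}$, for every $a$, this shows that the $\Omega_b$ agree. For $w\in V_{x,\mathcal T}$ we then have
$$C_b\tilde w=\iota_{b,\mathcal T}(\sigma_{b,x,\mathcal T}-\sigma_{a,x,\mathcal T})w\tag{6}$$
whenever both states are defined. Applying the same fact to $\tilde w$, with $x=d_k$ and $k\in\mathcal T$ or with $x=n$, completes part 1.

Next place $\mathcal S$ last and take $j=K-g$, so that $\dim C\mathcal N_j\le f$. For each $k\in\mathcal S$, the map $w\mapsto C\tilde w$ sends $V_{d_k,\mathcal S\setminus k}$ into $C\mathcal N_j$. It is injective by (D), so its image is all of $C\mathcal N_j$. Projecting to block $b$ and using (6) proves part 2.

Finally, by Lemma 1 and (5), $w\mapsto C\tilde w$ is a bijection from $\bigoplus_lD_l$ onto the vectors whose block $a$ is zero. Its domain has one summand $V_{d_k,\mathcal S\setminus k}$ for each $\mathcal S$, where $k$ is the first member of $\mathcal S$. This gives part 3. ∎

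## VI. Lower Bound on the Upload Cost

By Lemma 2, a demand changes the state of a file in a way that depends on which user made it. We want to conclude that a typical state carries about $\log B$ bits for each user. The obstacle is that the directions of these changes may depend on the whole demand vector.

Coded multicasting removes this obstacle. By part 2 of Lemma 2, the change made by one user determines the directions used by all its multicast partners. If states have little entropy, these directions therefore reveal little about a typical partner's demand.

### A. Reduction to One File

Put $u_b(m)=H(\sigma_{b,n}\mid\Omega_b,n)$. Order the files uniformly at random, and reveal the kernels in $\Omega_b$ for longer and longer prefixes $G$. The kernels for $G\cup\{n\}$ determine those for $G$, and they determine $\sigma_{b,n}$. The chain rule gives
$$H(Q_b)\ge\sum_{\delta N\le m\le(1-\delta)N}u_b(m).$$
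Since $\delta$ is arbitrary, it suffices to prove each bound of Theorem 3, up to $o(1)$, for the average of $u_b=u_b(m)$ over the servers.

### B. Information in the Multicast Directions

Fix a set $\mathcal B$ of $\beta\ge2$ servers, an integer $1\le r\le t$, and an ordering of the users. Rename the users $1,\dots,K$ in that order. A bar denotes an average over $b\in\mathcal B$.

Let $\sigma^i_{b,x}$ consist of the components of $\sigma_{b,x}$ with $\mathcal T\supseteq[i]$, so that $\sigma^0_{b,x}=\sigma_{b,x}$. Define
$$e_{b,i}=H(\sigma^{i-1}_{b,n}\mid\sigma^i_{b,n},\Omega_b,n).$$
Then
$$u_b=\sum_{i\le r}e_{b,i}+H(\sigma^r_{b,n}\mid\Omega_b,n).\tag{7}$$

On $\mathcal E$, let
$$\Gamma_{k,\mathcal T}=\sum_{a,b\in\mathcal B}\operatorname{Im}(\sigma_{b,d_k,\mathcal T}-\sigma_{a,d_k,\mathcal T}),\qquad\Theta=(\Gamma_{k,\mathcal T})_{k\in[K],\,\mathcal T\supseteq[r]}.$$
Note that $\Gamma_{k,\mathcal T}=0$ if $k\in\mathcal T$. Off $\mathcal E$, put $\Theta=\bot$. Define
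$$I_{b,k}=I(\Theta;d_k\mid Q_b,G),\qquad\kappa_{b,i}=H(\Theta\mid Q_b,G,d_i).$$

**Lemma 3.** *For $i\le r$ and $b\in\mathcal B$,*
$$\sum_{k>r}I_{b,k}\le\kappa_{b,i}\le\sum_{a\in\mathcal B\setminus b}e_{a,i}+o(1).$$

*Proof.* The demands are independent given $(Q_b,G)$. Therefore
$$\sum_{k>r}I_{b,k}\le I(\Theta;d_{r+1},\dots,d_K\mid Q_b,G,d_i)\le\kappa_{b,i}.$$

For the second inequality, work on $\mathcal E$. Take $\mathcal T\supseteq[r]$, $k\notin\mathcal T$ and $\mathcal S=\mathcal T\cup k$. Lemma 2 gives
$$\iota_{b,\mathcal T}\Gamma_{k,\mathcal T}=\sum_{a\in\mathcal B\setminus b}L^{ab}_{\mathcal S}=\iota_{b,\mathcal S\setminus i}\Gamma_{i,\mathcal S\setminus i}.\tag{8}$$
The injections are known from $(Q_b,G)$, and $\mathcal S\setminus i\supseteq[i-1]$. Thus $\Theta$ is determined by $(Q_b,G,d_i)$ and the partial states $\sigma^{i-1}_{a,d_i}$, $a\in\mathcal B$. The indicator of $\mathcal E$ has entropy $o(1)$, so
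$$\kappa_{b,i}\le o(1)+\Pr(\mathcal E)\sum_{a\in\mathcal B\setminus b}H(\sigma^{i-1}_{a,d_i}\mid\sigma^{i-1}_{b,d_i},\Omega_b,d_i,\mathcal E).\tag{9}$$

On $\mathcal E$ we have $\Omega_a=\Omega_b$ and $\sigma^i_{a,d_i}=\sigma^i_{b,d_i}$. Each term of (9), including the factor $\Pr(\mathcal E)$, is therefore at most $H(\sigma^{i-1}_{a,d_i}\mid\sigma^i_{a,d_i},\Omega_a,d_i)$. This equals $e_{a,i}$, because $(Q_a,G,d_i)$ and $(Q_a,G,n)$ have the same law. ∎

### C. The Contribution of One User

For $k\ge r$, let $\psi_k(\sigma)$ list the maps $\sigma_{\mathcal T}$, $\mathcal T\supseteq[r]$, with their values reduced modulo $\sum_{j\le k}\Gamma_{j,\mathcal T}$. Put $\psi_k(\sigma)=\bot$ if $\sigma$ or $\Theta$ is $\bot$. For a given $k>r$ and $x\in\{n,d_k\}$, define
$$X_{b,x}=\big(\Theta,\Omega_b,x,\psi_k(\sigma_{b,x})\big),\qquad Y_{b,x}=\psi_{k-1}(\sigma_{b,x}),$$
and let $\eta_{b,k}=H(Y_{b,n}\mid X_{b,n})$. Given $\Theta$, the function $\psi_{k-1}$ determines $\psi_k$. Hence
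$$H(\sigma^r_{b,n}\mid\Omega_b,n)\ge\sum_{k>r}\eta_{b,k}.\tag{10}$$

On $\mathcal E$, the variable $X_{b,d_k}$ is the same for all $b\in\mathcal B$. Call user $k$ *separated* if $\mathcal E$ holds and the values $Y_{b,d_k}$, $b\in\mathcal B$, are pairwise distinct. Let $s_k$ be the probability of this event.

**Lemma 4.** *For every $c\in\mathcal B$,*
$$\eta_{c,k}\ge\log\beta-2\beta(1-s_k+\bar I_k)-o(1).$$
*If $\beta=2$, then also $\eta_{c,k}\ge s_k-\bar I_k-o(1)$.*

*Proof.* In this proof, entropies are in nats. Let $P$ be the law of $(X_{c,n},Y_{c,n})$.

The quantity $I_{b,k}$ is the relative entropy of the law of $(Q_b,G,\Theta,d_k)$ with respect to that of $(Q_b,G,\Theta,n)$. Moreover, $(X_{b,n},Y_{b,n})=(X_{c,n},Y_{c,n})$ on $\mathcal E'$. We use the Donsker–Varadhan inequality
$$D(P_1\|P_2)\ge\mathbb E_{P_1}\phi-\ln\mathbb E_{P_2}e^\phi$$
together with $\ln z\le z-1$. For every function $\phi$ with $|\phi|\le2$, they give
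$$\bar I_k\ge\frac1\beta\sum_{b\in\mathcal B}\mathbb E\,\phi(X_{b,d_k},Y_{b,d_k})+1-\mathbb E_Pe^\phi-o(1).\tag{11}$$

*First bound.* Put $\lambda=1/(2\beta)$ and $\phi(\xi,y)=\lambda(1-\beta P(y|\xi))$. For $0<z\le\beta$ we have $z-1-\ln z\ge\lambda(z-1)^2$, and hence
$$e^{\lambda(1-z)}\le1+\lambda(1-z)+\lambda^2(1-z)^2\le1-\lambda\ln z.$$
Thus $\mathbb E_Pe^\phi\le1+\lambda(\eta_{c,k}-\ln\beta)$.

When $k$ is separated, the probabilities $P(Y_{b,d_k}|X_{b,d_k})$ sum to at most one, so the sum of the $\phi$ values is nonnegative. In all cases $\phi\ge-1/2$. Now (11) gives
$$\eta_{c,k}\ge\ln\beta-\beta(1-s_k)-2\beta\bar I_k-o(1).$$
Converting to bits and using $\log e<2$ proves the first bound.

*Second bound.* For $\beta=2$, user $k$ is separated exactly when $\Theta\ne\bot$ and $\Gamma_{k,\mathcal T}\not\subseteq\sum_{j<k}\Gamma_{j,\mathcal T}$ for some $\mathcal T\supseteq[r]$. So separation can be read from the value $\xi$ of $X$.

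Suppose that $\xi$ indicates separation and that some $y^*$ has $P(y^*|\xi)=(1+\theta)/2$ with $\theta>0$. Put $\tau=\min(\operatorname{artanh}\theta,2)$. Let $\phi(\xi,y)$ be $-\tau$ for $y=y^*$ and $\tau$ otherwise. For every other $\xi$, let $\phi=0$. Two distinct values cannot both be $y^*$, so the sum in (11) is nonnegative.

For each $\xi$ that indicates separation, we claim
$$\mathbb E_P[e^\phi\mid\xi]\le1-\ln2+H_P(Y\mid X=\xi).\tag{12}$$
If there is no $y^*$, the entropy is at least $\ln2$ and (12) is clear. Otherwise the left side is $\cosh\tau-\theta\sinh\tau$. For $\tau=2$ this is at most $1/\cosh2<1-\ln2$. For $\tau<2$ it equals
$$\sqrt{1-\theta^2}=1-\sum_{j\ge1}\binom{2j}j\frac{\theta^{2j}}{4^j(2j-1)}\le1-\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}.$$
The last sum is $\ln2$ minus the binary entropy of $(1+\theta)/2$. This proves (12).

Averaging over $\xi$ gives $\mathbb E_Pe^\phi\le1-s_k\ln2+\eta_{c,k}$, and (11) completes the proof. ∎

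Combining (7), (10) and Lemmas 3 and 4, we obtain
$$\bar u\ge\sum_{i\le r}\bar e_i-2\beta\min_{i\le r}\bar\kappa_i+(K-r)\log\beta-2\beta\sum_{k>r}(1-s_k)-o(1).\tag{13}$$
For $\beta=2$ we also obtain
$$\bar u\ge\sum_{i\le r}\bar e_i-\min_{i\le r}\bar\kappa_i+\sum_{k>r}s_k-o(1).\tag{14}$$
The left sides do not depend on the ordering of the users, so we may average over orderings.

### D. Proof of Theorem 3(a), (c) and (d)

*Part (a).* Take $B=\beta=r=2$. By (8) and part 3 of Lemma 2, every user $k>2$ is separated on $\mathcal E$. By (14), it suffices to prove
$$\bar\kappa_i\le2\bar e_i-2+o(1),\qquad i=1,2,\tag{15}$$
since then $\min_i\bar\kappa_i\le\bar e_1+\bar e_2-2+o(1)$.

Let $\{a,b\}=\{0,1\}$ and condition on $\mathcal E$. Put $X=(\Omega_a,d_i,\sigma^i_{a,d_i})$, which is common to both servers. Put $Y_a=\sigma^{i-1}_{a,d_i}$ and $Y_b=\sigma^{i-1}_{b,d_i}$. Then $Y_a\ne Y_b$, because $L^{ab}_{\mathcal S}\ne0$ for $\mathcal S\supseteq[i]$.

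The laws of $(X,Y_a)$ and $(X,Y_b)$ differ by $o(1)$ in total variation. Indeed, before conditioning, each server's tuple has the same law as its counterpart with $n$ in place of $d_i$. The two counterparts agree on $\mathcal E'$.

Let $p$ be the probability that copies of $Y_a$ and $Y_b$, drawn independently given $X$, coincide. Data processing gives $I(Y_a;Y_b|X)\ge-\log(1-p)$. Jensen's inequality and the closeness of the two laws give $H(Y_a|X)\ge-\log(p+o(1))$. Since $p(1-p)\le1/4$, these two quantities sum to at least $2-o(1)$. Therefore
$$H(Y_a\mid Y_b,X)\le2H(Y_a\mid X)-2+o(1).$$
Substituting in (9) and using $\Pr(\mathcal E)H(Y_a|X)\le e_{a,i}$ proves (15). ∎

*Part (c).* Take $\mathcal B=\{a,b\}$ and $r=1$. Lemma 3 and (14) give $\bar u\ge\sum_{k>1}s_k-o(1)$.

Fix an outcome in $\mathcal E$ and write $L_{\mathcal S}=L^{ab}_{\mathcal S}$. Independently of the ordering, choose a basis of $\mathbb F^h$ from the union of these spaces. Assign each basis vector to one space that contains it, and let $\nu_{\mathcal S}$ be the number assigned to $L_{\mathcal S}$. By (5),
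$$0\le\nu_{\mathcal S}\le f,\qquad\operatorname*{avg}_{\mathcal S}\nu_{\mathcal S}=\frac f{B-1}.\tag{16}$$
The span of any family of the $L_{\mathcal S}$ has dimension at least the sum of their weights $\nu_{\mathcal S}$.

Let $K'$ be the number of separated users. If $k>1$ is not separated and $1,k\in\mathcal S$, then (8) gives
$$L_{\mathcal S}\subseteq\sum_{j<k,\ j\notin\mathcal S}L_{(\mathcal S\setminus k)\cup j}.$$
By induction on the sum of the elements of $\mathcal S$, the space $\sum_{\mathcal S\ni1}L_{\mathcal S}$ is spanned by those $L_{\mathcal S}$ in which every user other than $1$ is separated. Hence
$$\sum_{\mathcal S\ni1}\nu_{\mathcal S}\le f\binom{K'}t\le f\binom{K-1}t\frac{K'}{K-1}.$$
Averaged over orderings, the left side equals $\frac f{B-1}\binom{K-1}t$. So the average of $K'$ is at least $(K-1)/(B-1)$. Averaging over outcomes and over pairs of servers proves (c). ∎

*Part (d).* Here the only $g$-set is $[K]$, so $L^{ab}_{[K]}=\mathbb F^h\ne0$ for all $a\ne b$. Fix $i\in[K]$. On $\mathcal E$, the $B$ values $Y_b=\sigma^{i-1}_{b,d_i}$ differ pairwise in the component $[K]\setminus i$. The values $X_b=(\Omega_b,d_i,\sigma^i_{b,d_i})$ agree.

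As in part (a), the laws $P_b$ of $(X_b,Y_b)$ are within $o(1)$ of one another. For each server $c$,
$$B\,\mathbb E\,P_c(Y_c|X_c)\le\mathbb E\sum_bP_c(Y_b|X_b)+o(1)\le1+o(1).$$
Jensen's inequality gives $e_{c,i}\ge\log B-o(1)$. Since $u_c\ge\sum_{i\le K}e_{c,i}$, part (d) follows. ∎

### E. Proof of Theorem 3(b)

Let $\mathcal B$ contain all servers, and take $r=2B(B-1)$. We may assume $g\ge2r$, because a large $c_B$ makes the claim trivial for smaller $g$. By Lemma 3,
$$2B\min_i\bar\kappa_i\le r\min_i\bar e_i+o(1)\le\sum_{i\le r}\bar e_i+o(1).$$
Thus (13) becomes
$$\bar u\ge(K-r)\log B-2B\sum_{k>r}(1-s_k)-o(1).$$
Since $K\ge g$, the next lemma completes the proof.

**Lemma 5.** *Fix an outcome in $\mathcal E$ and order the users uniformly at random. The expected number of users after position $r$ that are not separated is $O_B(K\log g/g)$.*

*Proof.* It suffices to count failures for one pair of servers $a\ne b$. Put $L_{\mathcal S}=L^{ab}_{\mathcal S}$ and $\hat L_{\mathcal S}=\sum_{c\ne b}L^{cb}_{\mathcal S}$. Then $\dim\hat L_{\mathcal S}\le(B-1)f$. Choose weights as in (16).

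Let $J\subseteq\mathcal P$ be sets of users with $|J|=r$. Call $k\notin\mathcal P$ *covered* by $(J,\mathcal P)$ if
$$L_{\mathcal T\cup k}\subseteq\sum_{j\in\mathcal P\setminus\mathcal T}\hat L_{\mathcal T\cup j}\qquad\text{whenever }J\subseteq\mathcal T\text{ and }k\notin\mathcal T.$$
By (8), a user with $Y_{a,d_k}=Y_{b,d_k}$ is covered, where $J$ is the set of the first $r$ users and $\mathcal P$ is the set of its predecessors.

*Step 1: most sets $J$ are balanced.* Call $J$ *balanced* if the average of $\nu_{\mathcal S}$ over $\mathcal S\supseteq J$ is at least $f/(2(B-1))$.

Draw $\lfloor g/r\rfloor$ independent uniform $r$-sets $J_l$, and extend their union uniformly to a $g$-set $\mathcal S$. By symmetry, given any one $J_l$, the set $\mathcal S$ is uniform among its supersets. The centered functions of different $J_l$ are orthogonal. Bessel's inequality gives
$$\sum_l\operatorname{Var}\mathbb E[\nu_{\mathcal S}\mid J_l]\le\operatorname{Var}\nu_{\mathcal S}\le\frac{f^2}{B-1}.$$
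By Chebyshev's inequality, a uniform $J$ is unbalanced with probability at most $4(B-1)/\lfloor g/r\rfloor=O_B(1/g)$.

*Step 2: a balanced $J$ covers few users.* Fix a balanced $J$ and a set $\mathcal P\supseteq J$. Let $\mathcal C$ be the set of covered users, and take any $\mathcal A\subseteq\mathcal C$. If $\mathcal S\supseteq J$ meets $\mathcal A$ in exactly one user, then $L_{\mathcal S}$ lies in the span of the $\hat L_{\mathcal S'}$ with $\mathcal S'\supseteq J$ and $\mathcal S'\cap\mathcal A=\emptyset$. Therefore
$$\sum_{\mathcal S\supseteq J,\ |\mathcal S\cap\mathcal A|=1}\nu_{\mathcal S}\le(B-1)f\cdot\#\{\mathcal S\supseteq J:\mathcal S\cap\mathcal A=\emptyset\}.\tag{17}$$

For a uniform $\mathcal S\supseteq J$, let $\alpha=|\mathcal S\cap\mathcal C|$. This variable is hypergeometric, with mean $\alpha_0=|\mathcal C|(g-r)/(K-r)$ and variance at most $\alpha_0$.

Put $y=4(B-1)^2$ and suppose $\alpha_0>y$. Include each member of $\mathcal C$ in $\mathcal A$ independently with probability $p=y/\alpha_0$. Averaging (17) gives
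$$\mathbb E\Big[\frac{\nu_{\mathcal S}}f\,\alpha p(1-p)^{\alpha-1}\Big]\le(B-1)\,\mathbb E(1-p)^\alpha.$$

The quantities $\alpha p(1-p)^{\alpha-1}$ and $(1-p)^\alpha$ lie in $[0,1]$. By Chebyshev's inequality, they converge in mean to $ye^{-y}$ and $e^{-y}$ as $\alpha_0\to\infty$, with errors bounded in terms of $\alpha_0$ and $B$ alone. Since $J$ is balanced, the left side is at least $2(B-1)e^{-y}$ up to such an error. The right side tends to $(B-1)e^{-y}$.

Hence $\alpha_0$ is bounded in terms of $B$. So $|\mathcal C|\le c'K/g$ for a constant $c'\ge1$ that depends only on $B$.

*Step 3: summing over positions.* Given the first $k-1$ users, the next one is uniform among the $K-k+1$ remaining users. The expected number of covered users is thus at most
$$O_B\Big(\frac Kg\Big)+\sum_{j=1}^K\min\Big(1,\frac{c'K}{gj}\Big)=O_B\Big(\frac{K\log g}g\Big).\qquad∎$$

### F. Proof of Corollary 1

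The case of integer $K\mu$ is given by Theorems 1 and 3(a). Otherwise let $t=\lfloor K\mu\rfloor\ge2$. For achievability, stack copies of the MAN PDAs for $t$ and $t+1$ in the proportion that gives cache ratio $\mu$, and apply Theorem 1.

For the converse, compare $\varrho$ with the line through $(t,\varrho(t))$ and $(t+1,\varrho(t+1))$. This line is decreasing, and $\varrho$ exceeds it by a positive constant at every other integer in $[0,K]$. So (4) holds with another positive constant in place of $1/g^2$, where $\zeta N$ now counts packets whose type has size outside $\{t,t+1\}$.

The argument of Section V-C then shows that all but $o(N)$ files have exactly $f$ packets of each type of size $t$, and that their other packets have types of size $t+1$. Here $f\ge1$ for large $N$, since otherwise the cache constraint fails. Call these files regular, and replace the condition $\ell_b=h$ in $\mathcal E$ by the condition that all $\Delta_{a,\pi}$ vanish.

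A packet whose type has size $t+1$ belongs to none of the last $t+1$ spaces $D_l$. The two dimension bounds $0$ and $f$ in the proof of Lemma 2 are therefore unchanged, and parts 1 and 2 of that lemma hold. By Lemma 1, the spaces $L^{ab}_{\mathcal S}$ are still nonzero and independent. The proof of Theorem 3(a) uses only these facts, so it gives $u\ge K$. ∎

## VII. Conclusion

We studied linear MuPIR with uncoded placement, a large library, $o(N)$ packets per file, and rate at most $R^\infty+o(1/F)$. At the MAN memory points $1\le t\le K-1$, we found the exact minimum subpacketization level and a scheme that attains it with the queries of [1]. To first order in $N$, those queries are as short as possible for two servers when $t\ge2$. For any fixed number of servers, they are asymptotically as short as possible when the coding gain grows. Cooperation lets users without caches share one query, but it cannot remove the factor $K$ once the full multicast gain is required.

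Some constants remain open. For $B=2$, $t=1$ and $K\ge3$, the optimal $u$ lies between $K-1$ and $K$. For $B\ge3$ and a given $t<K-1$, its exact value is unknown, and it can be smaller than $K\log B$. The proofs also do not cover coded placement, nonlinear delivery, a number of users that grows with $N$, or subpacketization levels of order $N$ or more.
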